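\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Non-linear system identification under mixing with memory\\
recovers exactly the slow spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-supervised learning can identify non-linear latent dynamics when each observation is an injective function of the current state. Real sensors have memory, and the encoders used in practice read several time steps at once. We determine what remains identifiable in this setting. Let the latent state be a Markov chain with a smooth positive transition density on a compact manifold. Let the mixing be a causal non-linear filter whose memory, like that of its inverse, fades faster than $\kappa^n$. We prove that two systems can generate the same data if and only if their Koopman operators have the same Jordan blocks at all eigenvalues of modulus at least $\kappa$. Hence one finite matrix is identifiable up to similarity, and nothing else about the dynamics is. In particular, the data reveal neither chaos nor the direction of time. Slow linear dynamics remain identifiable within their class. The state itself is identifiable if it can be decoded without delay and the slow modes separate states.
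\end{abstract}

\section{Introduction}

Inferring the law of motion of a hidden state from indirect measurements is a basic task in science and in the learning of world models. A measurement rarely depends on the present state alone: calcium indicators rise and decay, cameras blur, and channels have different latencies. A system with latent variables $x$, transition density $p$ and observable variables $y$ then has the form
\begin{equation}\label{eq:system}
    x_{t+1}\sim p(x_t,\cdot),\qquad y_t=g(x_t,x_{t-1},x_{t-2},\dots).
\end{equation}
We ask which properties of $p$ are determined by the law of $y$ when $g$ is unknown.

For instantaneous injective mixing $y_t=g(x_t)$ and additive Gaussian noise, \citet{dcl} showed that dynamics contrastive learning (DCL) recovers the state and the non-linear dynamics up to an affine map. For observations that do not determine the state, they propose to encode a window of time steps, and they validate this on linear dynamics (their Appendix~H). They also connect their theorem to CPC \citep{oord} and wav2vec \citep{wav2vec}, whose encoders see a stretch of the signal. Later work uses short observation histories to learn non-linear mechanistic models \citep{world2vec}. Once the mixing and the encoder have memory, however, the indeterminacy is a transformation of whole trajectories. It need not be a change of coordinates of the state.

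We describe the effect of this indeterminacy completely. Call a mode of the system \emph{slow} if it decays no faster than the rate that bounds the memory. The slow modes evolve under a finite matrix. We show that this matrix is identifiable up to similarity, and that any two systems which share it explain exactly the same data.

\paragraph{Background.}
Non-linear ICA is not identifiable from independent samples \citep{hp99}. Temporal structure restores identifiability under instantaneous mixing \citep{pcl,snica}, and this underlies current guarantees for contrastive and predictive learning \citep{zimmermann,dcl,mikulasch,klindt}. \citet{caring} allow mixing with finite memory. They give sufficient conditions for identifiability when the state is a function of present and past observations and has conditionally independent components. It is classical that correlation functions reveal eigenvalues of the transfer operator \citep{pollicott,ruelle}, and our proof that the slow spectrum is identifiable follows that principle. Our main result is the converse, for which we know of no precedent. Appendix~\ref{app:related} discusses further work and the origin of our tools.

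\paragraph{Contributions.}
We define mixing functions and encoders with fading memory in section~\ref{sec:filters}. In section~\ref{sec:theory} we give a necessary and sufficient condition for two systems to generate the same data. It holds for every memory rate and needs no genericity, reversibility or closeness assumption. We also show that decoding without delay can restore identifiability of the state. Section~\ref{sec:sweeps} outlines the construction behind the main result, and section~\ref{sec:results} draws consequences for linear and non-linear dynamics models.

\section{Sequence encoders for time-series}\label{sec:filters}

Fix a memory rate $\kappa\in(0,1)$. Let $S$ be the time shift, $(Sx)_t=x_{t+1}$. A map $\Phi$ between shift-invariant sets of two-sided sequences, with entries in bounded metric spaces, is a \emph{$\kappa$-filter} if it commutes with $S$ and there are $C<\infty$ and $\rho<\kappa$ such that
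\begin{equation}\label{eq:filter}
    \dist\big(\Phi(x)_0,\Phi(x')_0\big)\le C\,d_\rho(x,x'),
    \qquad d_\rho(x,x'):=\sum_{t\in\Z}\rho^{|t|}\dist(x_t,x'_t).
\end{equation}
This is an exponential form of fading memory \citep{boyd}. Lipschitz functions of a finite window are $\kappa$-filters for every $\kappa$. Compositions of $\kappa$-filters are $\kappa$-filters, because $\sum_j\rho^{|j|}\rho^{|t-j|}\le C(1+|t|)\rho^{|t|}$. A filter is \emph{causal} if $\Phi(x)_t$ depends only on $x_{\le t}$.

Let $M$ be the state space. A mixing function $g:M^\Z\to(\R^D)^\Z$ is \emph{admissible} if it is a causal injective $\kappa$-filter and its inverse $h:g(M^\Z)\to M^\Z$, the \emph{encoder}, is a $\kappa$-filter. The encoder may use observations made after time $t$ to decode $x_t$. The time-lag embedding of \citet{dcl} does so too, since it decodes the oldest state in its window.

For example, let $g_0:M\to\R^D$ be a smooth embedding and $|c|<\kappa$. The mixing functions
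\[
    y_t=g_0(x_t),\qquad y_t=c\,y_{t-1}+g_0(x_t),\qquad y_t=c\,g_0(x_t)+g_0(x_{t-1})
\]
are admissible. The first is instantaneous and the second has a decay time. The third has a rise time and is inverted by $g_0(x_t)=\sum_{j\ge0}(-c)^jy_{t+1+j}$.

\section{Structural identifiability under mixing with memory}\label{sec:theory}

\paragraph{Data-generating process.}
Let $M$ be a compact connected Riemannian manifold without boundary, of positive dimension and volume one. A \emph{system} is a smooth function $p:M\times M\to(0,\infty)$ with $\int p(x,x')\,dx'=1$. It has a unique stationary density $q$, and we write $\mu$ for the law of its stationary chain on $M^\Z$. For a smooth dynamics model $f$, two examples are
\begin{align}
    x_{t+1}&=f(x_t)+\varepsilon_t \bmod 1,\quad \varepsilon_t\sim\mathcal N(0,\sigma^2I)
        &&\text{on the torus }\R^d/\Z^d,\label{eq:torus}\\
    p(x,x')&\propto\exp\big(\tau f(x)^\top x'\big),\quad\tau>0
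        &&\text{on the sphere }\mathbb S^{d-1}.\label{eq:vmf}
\end{align}
These are the Gaussian model of \citet{dcl} with periodic boundary conditions, and their von Mises--Fisher model.

\paragraph{The slow matrix.}
The Koopman operator $(Pv)(x)=\int p(x,x')v(x')\,dx'$ is compact on $L^2(M)$. Its generalized eigenfunctions for eigenvalues with $|\lambda|\ge\kappa$ therefore span a finite-dimensional space of smooth functions. The real functions in this span form the \emph{slow space} $E$. The \emph{slow matrix} $\Lambda$ is the restriction of $P$ to $E$. It has size $r=\dim E$, and as a matrix it is defined up to similarity. Objects that belong to a second system $\hat p$ carry a hat.

\begin{theorem}[The slow matrix is a complete invariant]\label{thm:main}
Fix $\kappa\in(0,1)$ and assume that
\begin{itemize}[noitemsep,topsep=2pt]
    \item (A1) The latent process $x$ is the stationary chain of a system $p$ on $M$.
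    \item (A2) The data are $y=g(x)$ for an admissible mixing function $g$ with encoder $h$.
    \item (A3) The candidate $\hat p$ is any system on $M$.
\end{itemize}
Then:
\begin{itemize}[noitemsep,topsep=2pt]
    \item[(a)] If some admissible $\hat g$ maps $\hat\mu$ to the law of $y$, then $\hat\Lambda$ is similar to $\Lambda$.
    \item[(b)] If $\hat\Lambda$ is similar to $\Lambda$, there is a causal bijection $\Phi$ of $M^\Z$ that maps $\hat\mu$ to $\mu$, such that $\Phi$ and $\Phi^{-1}$ are $\kappa$-filters. Hence $\hat g=g\circ\Phi$ is admissible and maps $\hat\mu$ to the law of $y$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}. Section~\ref{sec:sweeps} outlines part (b).
\end{proof}

We call two systems as in (b) \emph{indistinguishable}. For such a pair, the encoder $\Phi^{-1}\circ h$ turns the data into a process that is exactly Markov, follows exactly the dynamics and noise law of $\hat p$, and reconstructs the data without loss. This is true even when the actual mixing is instantaneous. The limitation concerns the data distribution, so it applies to every learning objective.

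The identifiable part can be read off with a finite window and a linear dynamics model. Write $w_t=(y_{t-\ell},\dots,y_{t+\ell})$.

\begin{corollary}\label{cor:window}
Under (A1) and (A2), for every sufficiently large $\ell$ there is a Lipschitz feature map $u$ with values in $\R^r$ such that the matrices $\Gamma_n=\E[u(w_0)u(w_n)^\top]$ are invertible for large $n$, and $\Gamma_n^{-1}\Gamma_{n+1}$ converges to a matrix similar to $\Lambda$.
\end{corollary}

More is identifiable if the state can be decoded without any delay.

\begin{theorem}[Decoding without delay]\label{thm:causal}
In the setting of Theorem~\ref{thm:main}(a), suppose that both encoders $h$ and $\hat h$ are causal, and let $\hat x=\hat h(g(x))$. Then:
\begin{itemize}[noitemsep,topsep=2pt]
    \item[(a)] There is a linear isomorphism $L:\hat E\to E$ with $\hat v(\hat x_t)=(L\hat v)(x_t)$ for all $\hat v\in\hat E$.
    \item[(b)] If the functions in $E$ separate the points of $M$, then $\hat x_t=\varphi(x_t)$ for a homeomorphism $\varphi$ of $M$. If in addition both systems follow Eq.~\ref{eq:vmf} with bijective dynamics, then $\varphi$ is an orthogonal map $Q$, $\hat\tau=\tau$, and $\hat f(x)=Qf(Q^\top x)$.
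\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:further}, together with those of all corollaries.
\end{proof}

\paragraph{Note on Assumptions.}
(A1) requires noise in every direction. Its level can be arbitrarily small, and it can be non-Gaussian and state-dependent. (A2) is a favorable case for identification, since the mixing loses no information. Part (b) persists if the data are then corrupted by observation noise or only partly recorded. In (A3) we fix the state space because its topology is always identifiable: even for a candidate on another manifold, $\hat h\circ g$ restricts to a homeomorphism between the sets of constant sequences.

\section{Sweeps: Converting one dynamical system into another}\label{sec:sweeps}

\paragraph{Nearby systems.}
A \emph{sweep} moves along the time axis and replaces $x_t$ by $\hat x_t$. To the left of the current position, the sequence is a $\hat p$-chain. To the right, it is a $p$-chain. The two are joined by the conditional density of $x_t$ given $\hat x_{<t}$, which we take to be of the form $\sum_{n\ge1}K_n(\hat x_{t-n},x_t)$. This junction can be moved one step to the right, by changing $x_t$ alone, if the kernels satisfy
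\begin{equation}\label{eq:junction}
    K_2=K_1P-\hat PK_1,\qquad K_{n+1}=K_nP\quad(n\ge2).
\end{equation}
The kernels decay faster than $\kappa^n$ exactly when $K_2$ vanishes on $E$, that is, when $K_1$ intertwines the slow dynamics of the two systems.

\begin{proposition}\label{prop:sweep}
Let $p_s$, $s\in[0,1]$, be systems that are jointly smooth in $(s,x,x')$ and have mutually similar slow matrices. If $|s-s'|$ is small enough, there is a bijection $\Phi$ of $M^\Z$ that maps $\mu_s$ to $\mu_{s'}$, such that $\Phi$ and $\Phi^{-1}$ are $\kappa$-filters and $\Phi(x)_t$ depends only on $x_{\le t+1}$.
\end{proposition}

\paragraph{From nearby to arbitrary systems.}
To chain sweeps together, we need a path from $p$ to $\hat p$ that keeps the slow matrix fixed. The straight line keeps the kernel positive but moves the eigenvalues. Linear algebra gives a path that keeps the eigenvalues but loses positivity. We follow the straight line and add a weak feedback with a long delay, chosen to return the slow eigenvalues to their place. A shift register, stored in the fine scales of the state space, implements the delay and keeps the chain first-order Markov.

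\begin{proposition}\label{prop:path}
Any two systems on $M$ with similar slow matrices are joined by a piecewise smooth path of systems whose slow matrices are all similar.
\end{proposition}

\section{Results for specific dynamics models}\label{sec:results}

\paragraph{Linear dynamics are identifiable within their class.}
Let $a_1(\tau)=\E[f(x_t)^\top x_{t+1}]$ in Eq.~\ref{eq:vmf}. This number depends only on $\tau$ and $d$, and tends to one as the noise vanishes.

\begin{corollary}\label{cor:linear}
Let $p$ and $\hat p$ follow Eq.~\ref{eq:vmf} with $f(x)=Ax$ and $\hat f(x)=\hat Ax$ for orthogonal $A,\hat A$, and let $a_1(\tau)\ge\kappa$. If they generate the same data under admissible mixing, then $\hat\tau=\tau$ and $\hat A=QAQ^\top$ for an orthogonal $Q$.
\end{corollary}

\paragraph{Flexible non-linear models are not identifiable.}
However many parameters a model has, the data constrain only a bounded number of them.

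\begin{corollary}\label{cor:count}
Let $p_\vartheta$ be a smooth family of systems with $k>r^2$ real parameters, where $r$ is the size of the slow matrix at $\vartheta_0$. In a neighborhood of $\vartheta_0$, every parameter in an open dense set lies on a submanifold of dimension at least $k-r^2$ that consists of indistinguishable systems. In particular, in Eq.~\ref{eq:vmf} with known $\tau$, arbitrarily close to any diffeomorphism $f$ there are two diffeomorphisms that give indistinguishable systems and are not orthogonally conjugate.
\end{corollary}

By Proposition~\ref{prop:sweep}, a single sweep, delayed by one step, relates nearby points of these submanifolds.

\paragraph{Chaos and the direction of time are not identifiable.}
Indistinguishable systems can also be far apart.

\begin{corollary}\label{cor:chaos}
For every $\kappa$, each system is indistinguishable from its time reversal. For every $\kappa$ and $\sigma>0$, the system in Eq.~\ref{eq:torus} with a hyperbolic toral automorphism $f$, such as the cat map, is indistinguishable from independent uniform samples.
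\end{corollary}

\section{Discussion}

The guarantee of \citet{dcl} covers an encoder whose input is an injective function of one latent state. Theorem~\ref{thm:main} describes what happens when the input mixes several states. The dynamics matrix of a linear model is still recovered, because it is determined by its spectrum. This agrees with the success of time-lag embeddings on linear systems. That success does not carry over to flexible non-linear models. Recovering their dynamics needs further information, such as decoding without delay, a restricted form of the sensor memory, or known inputs.

Dynamical Similarity Analysis \citep{dsa} compares two systems through linear models fitted to their delay embeddings. Our result gives a reason to compare systems in this way. Under unknown admissible mixing, the similarity class of the slow linear dynamics contains everything about the transition law that the data determine.

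The result has several limitations. It concerns compact state spaces and systems without control inputs, and we do not treat Gaussian noise on all of $\R^d$. The filters in part (b) have the prescribed rate, but they have infinite tails, and we do not bound their constants or their total delay. If all mixing functions and encoders have finite windows, part (a) applies for every $\kappa$, so the whole non-zero spectrum is identifiable. We do not prove a converse within that class. Finally, all statements are about distributions. We report no experiments and do not claim that a particular training loss finds the features in Corollary~\ref{cor:window}.

\section{Conclusion}

We classified smooth noisy dynamical systems on a compact manifold up to invertible mixing with fading memory. Two systems explain the same data exactly when their slow Koopman matrices are similar. This tells us which parts of a dynamics model learned with a sequence encoder are fixed by the data, and which parts rest on modeling choices.

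\begin{thebibliography}{99}\small
\bibitem[Borodin and Ferrari(2014)]{bf} A.~Borodin and P.~L. Ferrari. Anisotropic growth of random surfaces in $2+1$ dimensions. \emph{Comm. Math. Phys.}, 325, 2014.
\bibitem[Boyd and Chua(1985)]{boyd} S.~Boyd and L.~O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Trans. Circuits Syst.}, 32, 1985.
\bibitem[Boyle et~al.(2013)]{bkr} M.~Boyle, K.~H. Kim, and F.~W. Roush. Path methods for strong shift equivalence of positive matrices. \emph{Acta Appl. Math.}, 126, 2013. arXiv:1209.5096.
\bibitem[Boyle and Wagoner(2004)]{bw} M.~Boyle and J.~B. Wagoner. Positive algebraic K-theory and shifts of finite type. In \emph{Modern Dynamical Systems and Applications}. Cambridge University Press, 2004.
\bibitem[Chekroun et~al.(2014)]{chekroun} M.~D. Chekroun, J.~D. Neelin, D.~Kondrashov, J.~C. McWilliams, and M.~Ghil. Rough parameter dependence in climate models and the role of Ruelle--Pollicott resonances. \emph{PNAS}, 111, 2014.
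\bibitem[Chen et~al.(2024)]{caring} G.~Chen, Y.~Shen, Z.~Chen, X.~Song, Y.~Sun, W.~Yao, X.~Liu, and K.~Zhang. CaRiNG: Learning temporal causal representation under non-invertible generation process. \emph{ICML}, 2024.
\bibitem[Diaconis and Fill(1990)]{df} P.~Diaconis and J.~A. Fill. Strong stationary times via a new form of duality. \emph{Ann. Probab.}, 18, 1990.
\bibitem[Friedman and Ornstein(1970)]{fo} N.~A. Friedman and D.~S. Ornstein. On isomorphism of weak Bernoulli transformations. \emph{Adv. Math.}, 5, 1970.
\bibitem[Gohberg et~al.(1982)]{glr} I.~Gohberg, P.~Lancaster, and L.~Rodman. \emph{Matrix Polynomials}. Academic Press, 1982.
\bibitem[Gonz\'alez Laiz et~al.(2025)]{dcl} R.~Gonz\'alez Laiz, T.~Schmidt, and S.~Schneider. Self-supervised contrastive learning performs non-linear system identification. \emph{ICLR}, 2025. arXiv:2410.14673.
\bibitem[Halmos and von Neumann(1942)]{hvn} P.~R. Halmos and J.~von Neumann. Operator methods in classical mechanics, II. \emph{Ann. of Math.}, 43, 1942.
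\bibitem[H\"alv\"a et~al.(2021)]{snica} H.~H\"alv\"a, S.~Le~Corff, L.~Leh\'ericy, J.~So, Y.~Zhu, E.~Gassiat, and A.~Hyv\"arinen. Disentangling identifiable features from noisy data with structured nonlinear ICA. \emph{NeurIPS}, 2021.
\bibitem[Ho and Kalman(1966)]{hk} B.~L. Ho and R.~E. Kalman. Effective construction of linear state-variable models from input/output functions. \emph{Regelungstechnik}, 14, 1966.
\bibitem[Hyv\"arinen and Morioka(2017)]{pcl} A.~Hyv\"arinen and H.~Morioka. Nonlinear ICA of temporally dependent stationary sources. \emph{AISTATS}, 2017.
\bibitem[Hyv\"arinen and Pajunen(1999)]{hp99} A.~Hyv\"arinen and P.~Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks}, 12, 1999.
\bibitem[Kato(1966)]{kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.
\bibitem[Klindt et~al.(2026)]{klindt} D.~Klindt, Y.~LeCun, and R.~Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
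\bibitem[Mikulasch and Zenke(2026)]{mikulasch} F.~A. Mikulasch and F.~Zenke. Understanding self-supervised learning via latent distribution matching. arXiv:2605.03517, 2026.
\bibitem[Moser(1965)]{moser} J.~Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120, 1965.
\bibitem[Oord et~al.(2018)]{oord} A.~van~den Oord, Y.~Li, and O.~Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
\bibitem[Ornstein(1970)]{ornstein} D.~S. Ornstein. Two Bernoulli shifts with infinite entropy are isomorphic. \emph{Adv. Math.}, 5, 1970.
\bibitem[Ostrow et~al.(2023)]{dsa} M.~Ostrow, A.~Eisen, L.~Kozachkov, and I.~Fiete. Beyond geometry: Comparing the temporal structure of computation in neural circuits with dynamical similarity analysis. \emph{NeurIPS}, 2023.
\bibitem[Parry(1979)]{parry} W.~Parry. Finitary isomorphisms with finite expected code lengths. \emph{Bull. London Math. Soc.}, 11, 1979.
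\bibitem[Pollicott(1985)]{pollicott} M.~Pollicott. On the rate of mixing of Axiom A flows. \emph{Invent. Math.}, 81, 1985.
\bibitem[Ruelle(1986)]{ruelle} D.~Ruelle. Resonances of chaotic dynamical systems. \emph{Phys. Rev. Lett.}, 56, 1986.
\bibitem[Schmidt et~al.(2026)]{world2vec} T.~Schmidt, R.~Gonz\'alez Laiz, K.~Szuppinger, and S.~Schneider. world2vec: Mechanistic world models through latent dynamics learning. arXiv:2610.40637, 2026.
\bibitem[Schneider et~al.(2019)]{wav2vec} S.~Schneider, A.~Baevski, R.~Collobert, and M.~Auli. wav2vec: Unsupervised pre-training for speech recognition. \emph{Interspeech}, 2019.
\bibitem[Zimmermann et~al.(2021)]{zimmermann} R.~S. Zimmermann, Y.~Sharma, S.~Schneider, M.~Bethge, and W.~Brendel. Contrastive learning inverts the data generating process. \emph{ICML}, 2021.
\end{thebibliography}

\clearpage
\appendix
\part*{Supplementary Material}

\section{Proof of the main result}\label{app:main}

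We prove Theorem~\ref{thm:main} in five steps. Step~1 gives part (a). Step~2 prepares two perturbation lemmas. Step~3 proves Proposition~\ref{prop:sweep}. Step~4 connects positive matrices, and Step~5 deduces Proposition~\ref{prop:path} and part (b).

We identify a bounded kernel with its Hilbert--Schmidt operator on $L^2(M)$, and define its slow space and slow matrix as in section~\ref{sec:theory}. The same terms apply to matrices. The space $M^\Z$ carries the product topology. We use four standard facts.
\begin{itemize}[itemsep=1pt,topsep=2pt]
    \item[(F1)] Suppose the circle $|z|=\rho_0>0$ avoids the spectrum of a compact operator $K$. The spectral projector $\Pi$ for the exterior of the circle has finite, locally constant rank and depends analytically on $K$. Moreover $\|K^m(I-\Pi)\|\le C\rho_0^m$, locally uniformly in $K$ \citep{kato}.
    \item[(F2)] For a kernel bounded between two positive constants, the spectral radius is an algebraically simple eigenvalue with a positive eigenfunction, and all other eigenvalues have smaller modulus (Perron--Jentzsch). The chain of a system converges to stationarity in total variation, uniformly in its initial law (Doeblin).
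    \item[(F3)] Let $c_n=\sum_\lambda Q_\lambda(n)\lambda^n$ be a finite sum with vector-valued polynomials $Q_\lambda$ and $|\lambda|\ge\kappa$. If $c_n=O(n^2\rho^n)$ with $\rho<\kappa$, then $c_n=0$ for all $n\ge0$. Indeed, the generating function has no pole in $|z|<1/\rho$.
    \item[(F4)] The exponents in the local Smith form of a square matrix polynomial at $z_0$ do not change when it is multiplied, on either side, by a matrix polynomial that is invertible at $z_0$. For $I-zB$ and $z_0=1/\lambda$, the positive exponents are the sizes of the Jordan blocks of $B$ at $\lambda$ \citep{glr}.
\end{itemize}

\paragraph{Step 1: The data determine the slow matrix.}
Let $\mathcal F$ be the space of functions $F:M^\Z\to\R$ that are Lipschitz for $d_\rho$ for some $\rho<\kappa$.

\begin{lemma}\label{lem:corr}
For each system there are linear surjections $a:\mathcal F\to E^*$ and $b:\mathcal F\to E$ with the following property. For all $F,G\in\mathcal F$ there is $\rho<\kappa$ such that, as $n\to\infty$,
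\begin{align}
    \E[F\cdot G\circ S^n]&=\langle a(F),\Lambda^nb(G)\rangle+O(n^2\rho^n),\label{eq:corr}\\
    \E[G\circ S^n\mid x_{\le0}]&=(\Lambda^nb(G))(x_0)+O(n\rho^n)\quad\text{in }L^2(\mu).\label{eq:pred}
\end{align}
\end{lemma}
\begin{proof}
Let $F^{(j)}$ be $F$ with all coordinates outside $[-j,j]$ set to a fixed base point. Put $F_0=F^{(0)}$ and $F_j=F^{(j)}-F^{(j-1)}$. Then $F=\sum_jF_j$ and $\|F_j\|_\infty\le C\rho^j$. Decompose $G$ in the same way. Let $\Pi$ be the spectral projector onto $E$. After increasing $\rho<\kappa$ and choosing $\rho_1\in(\rho,\kappa)$, we have
\[
    \|P^m(I-\Pi)\|\le C\rho^m,\qquad\|\Lambda^{-m}\|\le C\rho_1^{-m}\qquad(m\ge0).
\]
Set $\phi_j(u)=\E[F_j\mid x_j=u]$ and $\gamma_k(u)=\E[G_k\mid x_{-k}=u]$, and define
\begin{equation}\label{eq:ab}
    \langle a(F),v\rangle=\sum_{j\ge0}\int q\,\phi_j\,\Lambda^{-j}v,\qquad
    b(G)=\sum_{k\ge0}\Lambda^{-k}\Pi\gamma_k.
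\end{equation}
Both series converge geometrically. For $j+k\le n$, the Markov property gives
\[
    \E[F_j\cdot G_k\circ S^n]=\int q\,\phi_j\,P^{n-j-k}\gamma_k
    =\int q\,\phi_j\,\Lambda^{n-j-k}\Pi\gamma_k+O(\rho^n).
\]
For $j+k>n$, the expectation on the left and the last integral are both $O(\rho^n(\rho/\rho_1)^{j+k-n})$. Summing over $j$ and $k$ gives Eq.~\ref{eq:corr}. Eq.~\ref{eq:pred} follows in the same way from $\E[G_k\circ S^n\mid x_{\le0}]=(P^{n-k}\gamma_k)(x_0)$ for $k\le n$. Finally, for $F(x)=v(x_0)$ with $v\in E$ we get $b(F)=v$ and $\langle a(F),v'\rangle=\int qvv'$. Hence both maps are onto.
\end{proof}

Suppose that $(p,g)$ and $(\hat p,\hat g)$ generate the same law. The measures $\mu,\hat\mu$ have full support on the compact space $M^\Z$, and $g,\hat g$ are continuous. So $g(M^\Z)$ and $\hat g(M^\Z)$ both equal the support of the data law. It follows that $\Phi=\hat h\circ g$ is a bijection that maps $\mu$ to $\hat\mu$, and that $\Phi$ and $\Phi^{-1}$ are $\kappa$-filters. Composition with $\Phi$ is thus a bijection of $\mathcal F$. Eq.~\ref{eq:corr} and (F3) give
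\[
    \langle a(F\circ\Phi),\Lambda^nb(G\circ\Phi)\rangle=\langle\hat a(F),\hat\Lambda^n\hat b(G)\rangle
    \qquad(F,G\in\mathcal F,\ n\ge0).
\]
The case $n=0$ and surjectivity of $a,\hat a$ show that $b(G\circ\Phi)=0$ if and only if $\hat b(G)=0$. Hence
\begin{equation}\label{eq:L}
    L\,\hat b(G):=b(G\circ\Phi)
\end{equation}
defines an isomorphism $L:\hat E\to E$, and $\langle a(F\circ\Phi),L\hat v\rangle=\langle\hat a(F),\hat v\rangle$. The case $n=1$ now gives $\Lambda L=L\hat\Lambda$. This proves part (a).

\paragraph{Step 2: Paths, frames and corrections.}
From here on, $\Lambda$ is a fixed $r\times r$ matrix that represents the slow matrix of a system. Let $\mathcal K$ be the set of measurable kernels that are bounded between positive constants and have slow matrix similar to $\Lambda$. They need not be normalized, but their spectral radius is one. A \emph{path} in $\mathcal K$ is a family $K_s$, $s\in[0,1]$, that is continuous in $L^2(M\times M)$ and satisfies $c_-\le K_s\le c_+$ for positive constants independent of $s$. A \emph{frame} for $K\in\mathcal K$ is an injective linear map $\Psi:\R^r\to L^2(M)$ with $K\Psi=\Psi\Lambda$. Its range is the slow space.

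\begin{lemma}\label{lem:frame}
Along a path in $\mathcal K$ there is $\rho_0<\kappa$ such that all eigenvalues that are not slow have modulus below $\rho_0$. The path has a continuous frame $\Psi_s$. If the kernels are smooth in $(s,x,x')$, then locally in $s$ there are frames that are smooth in $(s,x)$.
\end{lemma}
\begin{proof}
Given $s_0$, choose $\rho_0<\kappa$ such that $K_{s_0}$ has no eigenvalue with modulus in $[\rho_0,\kappa)$. By (F1), nearby $K_s$ have exactly $r$ eigenvalues of modulus at least $\rho_0$, and these must be the slow ones. Compactness gives a single $\rho_0$.

Take a frame $\Psi$ at $s_0$. For nearby $s$, the columns of $Y_s=\Pi_s\Psi$ are a basis of the slow space, so $K_sY_s=Y_s\Lambda_s$ with $\Lambda_s$ similar to $\Lambda$. The linear map $T\mapsto\Lambda_sT-T\Lambda$ therefore has constant rank, and the orthogonal projection onto its kernel is as regular in $s$ as $\Lambda_s$. Let $T_s$ be the projection of the identity matrix. Then $T_{s_0}=I$, and $\Psi_s=Y_sT_s$ is a frame near $s_0$. For smooth kernels, $\Psi_s=K_s\Psi_s\Lambda^{-1}$ is smooth in $(s,x)$. Two frames of one kernel differ by an invertible matrix that commutes with $\Lambda$. Multiplying by such constant matrices, we glue finitely many local frames into a continuous one.
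\end{proof}

\begin{lemma}\label{lem:correct}
Fix a path with a continuous frame, and let $\epsilon>0$ be small. Suppose that $c_-\le K'\le c_+$ and that the pair $(K',\tilde\Psi)$ is within $\epsilon$ of some $(K_s,\Psi_s)$ in $L^2$. Then there is $K''\in\mathcal K$, depending smoothly on $(K',\tilde\Psi)$, with $\|K''-K'\|_\infty=O(\epsilon)$. It equals $K_s$ if $(K',\tilde\Psi)=(K_s,\Psi_s)$. If $K'$ is smooth, or constant on products of cells of a partition, then so is $K''$.
\end{lemma}
\begin{proof}
Let $\Pi'$ be the spectral projector of $K'$ for $|z|>\rho_0$. Put $\Psi'=\Pi'\tilde\Psi$, define $\Theta':L^2(M)\to\R^r$ by $\Pi'=\Psi'\Theta'$, and let $\Lambda'=\Theta'K'\Psi'$. By (F1) and compactness of the path, these are well defined, and $\Lambda'=\Lambda+O(\epsilon)$. Set
\[
    K''=K'+\Psi'(\Lambda-\Lambda')\Theta'.
\]
This operator agrees with $K'$ on $\ker\Pi'$ and satisfies $K''\Psi'=\Psi'\Lambda$. Its slow matrix is therefore similar to $\Lambda$. We have
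\[
    \Psi'=K'\Psi'(\Lambda')^{-1},\qquad\Theta'=(\Lambda')^{-1}\Theta'K'.
\]
So $\Psi'$ and $\Theta'$ are given by uniformly bounded functions. They inherit from $K'$ the property of being constant on cells, or smooth, also jointly with a parameter on which $(K',\tilde\Psi)$ depends smoothly. Thus $\|K''-K'\|_\infty=O(\epsilon)$, and $K''\ge c_-/2$ for small $\epsilon$.
\end{proof}

\paragraph{Step 3: The sweep (proof of Proposition~\ref{prop:sweep}).}
By Lemma~\ref{lem:frame} and compactness, we may work on a closed interval that carries a smooth frame $\Psi_s$. Let $e\ne0$ satisfy $\Lambda e=e$. By (F2), $\Psi_se$ is a non-zero constant function. We divide $\Psi_s$ by this constant, so that $\Psi_se=1$. Write $P,\Psi$ for the objects at $s$ and $\hat P,\hat\Psi$ for those at $s'$, and let $\delta=|s-s'|$. The constants below do not depend on $s,s'$.

\emph{The junction.} Define
\[
    K_1=P+(\hat\Psi-\Psi)\Lambda(\Psi^*\Psi)^{-1}\Psi^*,
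\]
and define $K_n$ for $n\ge2$ by Eq.~\ref{eq:junction}. Then $K_1\Psi=\hat\Psi\Lambda$ and $K_2\Psi=\hat\Psi\Lambda^2-\hat\Psi\Lambda^2=0$. In particular, $K_11=1$ and $K_n1=0$ for $n\ge2$. For $n\ge3$,
\[
    K_n(x,x')=\big\langle K_2(x,\cdot),\,P^{n-3}(I-\Pi)\,p(\cdot,x')\big\rangle_{L^2}.
\]
The kernels $\hat P-P$, $K_1-P$ and $K_2$ are $O(\delta)$ in $C^3(M\times M)$. With (F1), we obtain
\begin{equation}\label{eq:Kn}
    \|K_n\|_{C^3}\le C\delta\rho_0^n\qquad(n\ge2).
\end{equation}
For a past $\xi=(\xi_1,\xi_2,\dots)$, listed backwards in time, set $k(\xi;u)=\sum_{n\ge1}K_n(\xi_n,u)$. This equals $p(\xi_1,u)+O(\delta)$ and integrates to one. For small $\delta$ it is a positive probability density in $u$.

\emph{Moving the junction.} For $v\in M$ and $u\xi:=(u,\xi_1,\xi_2,\dots)$, consider the positive functions
\[
    \alpha(u)=k(\xi;u)\,p(u,v),\qquad\beta(u)=\hat p(\xi_1,u)\,k(u\xi;v).
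\]
By Eq.~\ref{eq:junction} they have the same integral:
\[
    \int\alpha=\sum_{n\ge1}(K_nP)(\xi_n,v)=(\hat PK_1)(\xi_1,v)+\sum_{n\ge1}K_{n+1}(\xi_n,v)=\int\beta.
\]
Following \citet{moser}, let $T_{\xi,v}$ be the time-one map of the vector field
\[
    X_\zeta=\frac{\nabla\Delta^{-1}(\alpha-\beta)}{m_\zeta},\qquad m_\zeta=(1-\zeta)\alpha+\zeta\beta,\qquad\zeta\in[0,1],
\]
where $\Delta^{-1}$ inverts the Laplacian on functions with integral zero. Since $\partial_\zeta m_\zeta+\operatorname{div}(m_\zeta X_\zeta)=0$, the diffeomorphism $T_{\xi,v}$ maps $\alpha\,du$ to $\beta\,du$.

The leading term $p(\xi_1,u)p(u,v)$ cancels in $\alpha-\beta$. By Eq.~\ref{eq:Kn}, this difference is $O(\delta)$ in $C^2(M)$. In that norm it has Lipschitz constant $O(\delta)$ in $v$ and $O(\delta\rho_0^n)$ in $\xi_n$. The denominator $m_\zeta$ is bounded below and bounded in $C^2$, with Lipschitz constants $O(1)$ in $v$ and $O(\rho_0^n)$ in $\xi_n$. The operator $\nabla\Delta^{-1}$ is bounded in the $C^2$ norm by elliptic regularity. Gronwall's inequality gives, for small $\delta$ and both signs,
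\begin{equation}\label{eq:T}
    \dist\big(T^{\pm1}_{\xi,v}(u),T^{\pm1}_{\xi',v'}(u')\big)
    \le2\dist(u,u')+C\delta\dist(v,v')+C\delta\sum_{n\ge1}\rho_0^n\dist(\xi_n,\xi'_n).
\end{equation}

\emph{The filter.} Relate two sequences $x,\hat x$ by
\begin{equation}\label{eq:sweep}
    \hat x_t=T_{\hat x_{<t},\,x_{t+1}}(x_t),\qquad\text{equivalently}\qquad
    x_t=T^{-1}_{\hat x_{<t},\,x_{t+1}}(\hat x_t)\qquad(t\in\Z).
\end{equation}
For fixed $x$ and small $\delta$, the first equation is a fixed-point equation for $\hat x$ that is contractive in the supremum distance. For fixed $\hat x$, the second is a contractive equation for $x$. So $\hat x=\Phi(x)$ defines a bijection, which commutes with $S$ by uniqueness. Iterating the first equation from a constant sequence shows that $\Phi(x)_t$ depends only on $x_{\le t+1}$.

Fix $\rho\in(\rho_0,\kappa)$. Apply Eq.~\ref{eq:T} at time $t$, multiply by $\rho^{|t|}$, and sum over $t$, using $\rho^{|t|}\le\rho^{-n}\rho^{|t\pm n|}$. Since $\sum_n(\rho_0/\rho)^n<\infty$, we get
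\begin{align*}
    d_\rho(\hat x,\hat x')&\le(2+C'\delta)\,d_\rho(x,x')+C'\delta\,d_\rho(\hat x,\hat x'),\\
    d_\rho(x,x')&\le(2+C'\delta)\,d_\rho(\hat x,\hat x')+C'\delta\,d_\rho(x,x').
\end{align*}
If $C'\delta\le1/2$, both $\Phi$ and $\Phi^{-1}$ are Lipschitz for $d_\rho$, and hence are $\kappa$-filters.

\emph{The law of the output.} Fix $N$, and set $x_t$ and $\hat x_t$ to a base point for $t<-N$. Draw $x_{-N}$ from $k(\hat x_{<-N};\cdot)$ and continue $x$ as a $p$-chain. For $t\ge-N$, define $\hat x_t$ recursively by Eq.~\ref{eq:sweep}. We claim that, given $\hat x_{<t}$, the sequence $(x_t,x_{t+1},\dots)$ is a $p$-chain with initial density $k(\hat x_{<t};\cdot)$.

The claim holds at $t=-N$. Suppose it holds at $t$, and condition on $\hat x_{<t}=\xi$. The pair $(x_t,x_{t+1})$ has density $k(\xi;u)p(u,v)$. By the choice of $T_{\xi,v}$, the pair $(\hat x_t,x_{t+1})$ has density $\hat p(\xi_1,u)k(u\xi;v)$. So $\hat x_t$ has density $\hat p(\hat x_{t-1},\cdot)$, and given $\hat x_{\le t}$, the state $x_{t+1}$ has density $k(\hat x_{\le t};\cdot)$. As $\hat x_{\le t}$ is a function of $x_{\le t+1}$, the Markov property gives the claim at $t+1$. The induction also shows that $\hat x$ is a $\hat p$-chain from time $-N-1$ on.

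As $N\to\infty$, the laws of $x$ and $\hat x$ converge weakly to $\mu$ and $\hat\mu$, by (F2). The sequences $\hat x$ and $\Phi(x)$ satisfy the same recursion for $t\ge-N$. The weighted summation above gives
\[
    d_\rho(\hat x,\Phi(x))\le C\rho^N+\tfrac12d_\rho(\hat x,\Phi(x)).
\]
This distance thus tends to zero uniformly. Since $\Phi$ is continuous, it maps $\mu$ to $\hat\mu$. This proves Proposition~\ref{prop:sweep}.

\paragraph{Step 4: Connecting positive matrices.}
For a finite set $\Omega$, let $J$ be the $\Omega\times\Omega$ matrix with all entries $1/|\Omega|$. Write $\|\cdot\|_1$ for the sum of the absolute values of the entries of a matrix.

\begin{lemma}\label{lem:matrix}
Let $A_0,A_1$ be entrywise positive stochastic $n\times n$ matrices with slow matrices similar to $\Lambda$, where $n>r$. For some finite $\Omega$, the matrices $A_0\otimes J$ and $A_1\otimes J$ are joined by a continuous path of entrywise positive matrices whose slow matrices are all similar to $\Lambda$.
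\end{lemma}
\begin{proof}
\emph{Two paths.} The matrices $A_s=(1-s)A_0+sA_1$ are positive and stochastic. There is also a continuous path $B_s$ of real matrices from $A_0$ to $A_1$, with $B_s\one=\one$ and slow matrices similar to $\Lambda$. To build it, let $\Pi_i$ be the slow projector of $A_i$, and join $A_i$ to $A_i\Pi_i$ by a segment. There is a real $T$ with $TA_0\Pi_0T^{-1}=A_1\Pi_1$. The eigenvalue one is simple, so after scaling $T$ we have $T\one=\one$. If necessary, we multiply $T$ on the right by a reflection that preserves $\ker\Pi_0\ne0$ and fixes the range of $\Pi_0$, so that $\det T>0$. The group
\[
    \{T:T\one=\one,\ \det T>0\}\cong\R^{n-1}\rtimes GL^+_{n-1}(\R)
\]
is path connected. Conjugating along a path from $I$ to $T$ joins $A_0\Pi_0$ to $A_1\Pi_1$.

\emph{Reconciling the two paths.} Both $A_s$ and $B_s$ have the simple eigenvalue one. There is $R_0>1$ such that, for all $s$, their other eigenvalues have modulus below $1/R_0$. Consider
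\[
    H_s(z)=(I-zA_s)(I-zB_s)^{-1}=I+z(B_s-A_s)(I-zB_s)^{-1}.
\]
The only pole of $(I-zB_s)^{-1}$ in $|z|\le R_0$ is a simple pole at $z=1$. The range of its residue is spanned by $\one$, which $B_s-A_s$ annihilates. So $H_s$ is holomorphic on this disk. Exchanging $A_s$ and $B_s$ shows the same for $H_s^{-1}$. Both are jointly continuous in $(s,z)$ by Cauchy's formula. Also $H_0=H_1=I$.

Fix $R\in(1,R_0)$ and $\epsilon>0$. We claim that there are real matrix polynomials $G_s$ of degree at most some $N\ge1$, continuous in $s$, such that
\begin{equation}\label{eq:G}
\begin{gathered}
    G_s(z)\text{ is invertible for }|z|\le1/\kappa,\qquad\sup_{|z|\le R}\|G_s(z)-H_s(z)\|\le\epsilon,\\
    G_s(z)=I+z(B_s-A_s)+O(z^2),\qquad G_0=G_1=I.
\end{gathered}
\end{equation}
Let $U_s$ be the Taylor polynomial of degree $m$ of $(\partial_zH_s)H_s^{-1}$, and solve $\partial_z\tilde G_s=U_s\tilde G_s$ with $\tilde G_s(0)=I$. The solution is entire and everywhere invertible. As $m\to\infty$, it converges to $H_s$ uniformly in $s$ and $|z|\le R$. Fix a large $m$, and let $G_s$ be a Taylor polynomial of $\tilde G_s$ of sufficiently high degree, the same for all $s$. This gives Eq.~\ref{eq:G}.

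Define matrices $C_j=C_j(s)$ by
\begin{equation}\label{eq:C}
    G_s(z)(I-zB_s)=I-zA_s-\sum_{j=1}^Nz^{j+1}C_j.
\end{equation}
The sum equals $(H_s-G_s)(I-zB_s)$. Cauchy's estimate gives $\|C_j\|_1\le C\epsilon R^{-j}$, with $C$ independent of $\epsilon$ and $N$. Let $a_{\min}$ be the smallest entry of $A_0$ and $A_1$. Fix $\theta\in(1/R,1)$ and $\eta=(1-\theta)a_{\min}/2$. These numbers do not depend on $\epsilon$, so we can choose $\epsilon$ small enough that
\begin{equation}\label{eq:V}
    V_j:=\frac{C_j}{\eta\,\theta^{j-1}}\qquad\text{satisfy}\qquad\sum_{j=1}^N\|V_j\|_1<\eta\quad\text{for all }s.
\end{equation}

\emph{The shift register.} Let $\Omega$ consist of all $\omega=(\omega_1,\dots,\omega_N)$ with $\omega_j\in\{\pm1\}^n$. Let $Z$ be the transition matrix that draws $\omega'_1$ uniformly and sets $\omega'_j=\omega_{j-1}$ for $j\ge2$. Then $ZJ=JZ=J$ and $Z^N=J$. Hence $Z_\theta=J+\theta(Z-J)$ satisfies $Z_\theta^N=J$, and its entries are at least $(1-\theta)/|\Omega|$. On $\{1,\dots,n\}\times\Omega$ define
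\begin{equation}\label{eq:big}
    \mathbf A_s\big((i,\omega),(i',\omega')\big)=(A_s)_{ii'}\,Z_\theta(\omega,\omega')
    +\frac1{|\Omega|}\Big(\frac\eta n(\omega'_1)_i+\sum_{j=1}^N(\omega_j^\top V_j)_{i'}\Big).
\end{equation}
The first term is at least $2\eta/|\Omega|$. By Eq.~\ref{eq:V}, all entries are positive.

Let $W$ be the space of functions $(i,\omega)\mapsto v_i+\sum_j\omega_j^\top w_j$ with $v,w_1,\dots,w_N\in\R^n$. Inserting such a function into Eq.~\ref{eq:big} shows that $\mathbf A_s$ preserves $W$ and acts on it by
\begin{equation}\label{eq:action}
    v\mapsto A_sv+\eta w_1,\qquad w_j\mapsto\theta w_{j+1}+V_jv\qquad(w_{N+1}=0).
\end{equation}
The second term of Eq.~\ref{eq:big} maps every function into $W$. The first term preserves $W$, and its $N$-th power $A_s^N\otimes J$ maps every function into $W$. So $\mathbf A_s$ is nilpotent on the quotient by $W$, and its slow matrix is that of $\mathbf A_s|_W$.

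In the block form of $I-z\mathbf A_s|_W$ given by Eq.~\ref{eq:action}, the diagonal block for $(w_1,\dots,w_N)$ is unipotent and has a polynomial inverse. Its Schur complement is
\[
    I-zA_s-\eta\sum_{j=1}^Nz^{j+1}\theta^{j-1}V_j=G_s(z)(I-zB_s),
\]
by Eq.~\ref{eq:C}. Thus $I-z\mathbf A_s|_W$ and $(I-zB_s)\oplus I$ differ by polynomial factors that are invertible on $|z|\le1/\kappa$. By (F4), $\mathbf A_s$ and $B_s$ have the same Jordan blocks at every $|\lambda|\ge\kappa$. So the slow matrix of $\mathbf A_s$ is similar to $\Lambda$.

\emph{The endpoints.} For $s\in\{0,1\}$ all $V_j$ vanish. Decrease $\eta$ and $\theta$ to zero in Eq.~\ref{eq:big}. The entries stay positive, the Schur complement stays equal to $I-zA_s$, and we arrive at $A_s\otimes J$.
\end{proof}

\paragraph{Step 5: From matrices to smooth systems.}
Let $p$ and $\hat p$ have slow matrices similar to $\Lambda$. As a measure space, $M$ is isomorphic to $[0,1]$. Splitting $[0,1]$ into $n$ equal intervals gives a partition of $M$. To an $n\times n$ matrix $A$ we associate the step kernel with value $nA_{ii'}$ on the product of cells $i$ and $i'$. It acts as $A$ on step functions and as zero on their orthogonal complement. The matrices $A$ and $A\otimes J$ give the same kernel when each cell is split into $|\Omega|$ equal parts.

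Let $P^{(n)}$ be the average of $p$ over products of cells. It satisfies the same bounds as $p$ and converges to $p$ in $L^2$. For large $n>r$, apply Lemma~\ref{lem:correct}, for the constant path $P$ with a fixed frame, to the segment from $P$ to $P^{(n)}$. This gives a path in $\mathcal K$ from $P$ to the step kernel of a positive matrix $A$. By (F2), $A\chi=\chi$ for a positive vector $\chi$. The path $\diag(\chi)^{-s}A\diag(\chi)^s$ ends at a positive stochastic matrix $A_0$. In the same way, and with the same $n$, we join $\hat P$ to a positive stochastic matrix $A_1$. With Lemma~\ref{lem:matrix}, we obtain a path $K_s$ in $\mathcal K$ from $P$ to $\hat P$.

Next we smooth this path. Choose a continuous frame $\Psi_s$ and a fine grid $0=s_0<\dots<s_m=1$. At each interior grid point, replace $K_{s_i}$ by an $L^2$-close smooth kernel with the same bounds, using the heat semigroup on $M\times M$. Interpolate these kernels linearly in $s$, and do the same with the frames $\Psi_{s_i}$. Lemma~\ref{lem:correct} turns the result into a piecewise smooth path $K''_s$ of smooth kernels in $\mathcal K$ from $P$ to $\hat P$. Let $\chi_s>0$ satisfy $K''_s\chi_s=\chi_s$ and $\int\chi_s=1$. By (F1) and (F2), it is smooth on each piece, and $\chi_0=\chi_1=1$. Then
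\[
    p_s(x,x')=K''_s(x,x')\,\chi_s(x')/\chi_s(x)
\]
is a piecewise smooth path of systems from $p$ to $\hat p$, and $P_s$ is similar to $K''_s$. This proves Proposition~\ref{prop:path}.

Finally, split this path into finitely many short smooth pieces, say $m'$, and compose the sweeps of Proposition~\ref{prop:sweep} from $\hat p$ to $p$. The composition maps $\hat\mu$ to $\mu$ and looks at most $m'$ steps ahead. Composing it with the delay $S^{-m'}$, which preserves $\mu$, gives a causal bijection $\Phi$. Both $\Phi$ and $\Phi^{-1}$ are compositions of $\kappa$-filters. This proves Theorem~\ref{thm:main}(b). \qed

\section{Proofs of the further results}\label{app:further}

\paragraph{Proof of Theorem~\ref{thm:causal}.}
The map $\Phi=\hat h\circ g$ and its inverse $h\circ\hat g$ are both causal. So $x_{\le0}$ and $\hat x_{\le0}$ generate the same $\sigma$-algebra. For $\hat v\in\hat E$, Eqs.~\ref{eq:pred} and~\ref{eq:L} give, in $L^2(\mu)$,
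\[
    (\hat\Lambda^n\hat v)(\hat x_0)=\E[\hat v(\hat x_n)\mid x_{\le0}]=(\Lambda^nL\hat v)(x_0)+O(n\rho^n).
\]
By (F3), $\hat v(\hat x_0)=(L\hat v)(x_0)$ almost surely. Continuity and full support extend this to all sequences, which proves (a).

If $E$ separates points, (a) shows that $x_t$ is a fixed function of $\hat x_t$. This function is the restriction of $\Phi^{-1}$ to constant sequences, so it is a homeomorphism $\varphi^{-1}$.

The last claim follows the argument for instantaneous mixing \citep{zimmermann,dcl}. The density of the law of two consecutive states with respect to the product of its marginals is preserved by $\varphi$. Hence $\hat p(\varphi x,\varphi x')/\hat q(\varphi x')=p(x,x')/q(x')$ everywhere. Taking logarithms and differences in both arguments gives
\[
    \hat\tau\,\big(\hat f(\varphi x)-\hat f(\varphi u)\big)^\top(\varphi x'-\varphi u')
    =\tau\,\big(f(x)-f(u)\big)^\top(x'-u').
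\]
As $\hat f\circ\varphi$ is onto, we can choose $d$ pairs $(x,u)$ for which the vectors $\hat f(\varphi x)-\hat f(\varphi u)$ form a basis. Solving for $\varphi x'$ shows that $\varphi$ is affine. An affine map that takes the unit sphere onto itself is an orthogonal map $Q$. It preserves volume, so $\hat p(Qx,Qx')=p(x,x')$. This gives $\hat\tau\hat f(Qx)=\tau Qf(x)$, and taking norms gives $\hat\tau=\tau$. \qed

\paragraph{Proof of Corollary~\ref{cor:window}.}
Let $v_1,\dots,v_r$ be a basis of $E$. On $g(M^\Z)$, the functions $y\mapsto v_i(h(y)_0)$ are $C$-Lipschitz for some $d_\rho$ with $\rho<\kappa$. Define
\[
    u_i(y_{-\ell},\dots,y_\ell)=\inf_{y'\in g(M^\Z)}\Big[v_i(h(y')_0)+C\sum_{|t|\le\ell}\rho^{|t|}\|y_t-y'_t\|\Big].
\]
This function is Lipschitz, and $u_i(w_0)=v_i(x_0)+O(\rho^\ell)$ uniformly. As functions of $x$, the features $u_i(w_0)$ lie in $\mathcal F$ with constants independent of $\ell$. By dominated convergence in Eq.~\ref{eq:ab}, their images under $a$ and $b$ converge to those of $v_i(x_0)$, which are bases of $E^*$ and $E$. For large $\ell$, Eq.~\ref{eq:corr} therefore gives $\Gamma_n=U\Lambda^nV+O(\rho_2^n)$ with invertible $U,V$ and $\rho_2<\kappa$. Since $\rho_2^n\|\Lambda^{-n}\|\to0$, we have $\Gamma_n=U\Lambda^n(V+o(1))$. Hence $\Gamma_n^{-1}\Gamma_{n+1}\to V^{-1}\Lambda V$. \qed

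\paragraph{Proof of Corollary~\ref{cor:linear}.}
By the Funk--Hecke formula, $P$ acts on spherical harmonics of degree $l$ as $v\mapsto a_l(\tau)\,v\circ A$, where $a_l(\tau)=I_{l+d/2-1}(\tau)/I_{d/2-1}(\tau)$ is a ratio of modified Bessel functions. These numbers are positive and strictly decreasing in $l$. So the largest eigenvalue modulus below one is $a_1(\tau)$, and the eigenvalues with this modulus are those of $a_1(\tau)A^\top$. They are slow by assumption. Theorem~\ref{thm:main}(a) shows that $a_1(\hat\tau)=a_1(\tau)$, and that $A$ and $\hat A$ have the same eigenvalues with multiplicity. The derivative of $a_1$ is a positive variance, so $\hat\tau=\tau$. Orthogonal matrices with the same eigenvalues are orthogonally conjugate. \qed

\paragraph{Proof of Corollary~\ref{cor:count}.}
Choose $\rho_0<\kappa$ such that $P_{\vartheta_0}$ has no eigenvalue with modulus in $[\rho_0,\kappa)$. By (F1), near $\vartheta_0$ the part of $P_\vartheta$ outside $|z|=\rho_0$ is represented by an $r\times r$ matrix $\Lambda_\vartheta$ that is smooth in $\vartheta$. The differential of $\vartheta\mapsto\Lambda_\vartheta$ has locally constant rank on an open dense set. There, the level sets are locally submanifolds of dimension at least $k-r^2$. Systems on one level set have similar slow matrices, so Theorem~\ref{thm:main}(b) applies.

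For the last claim, embed $f$ in an injective smooth family of diffeomorphisms with $k>r^2+\dim O(d)$ parameters. An orthogonal conjugacy class is a manifold of dimension at most $\dim O(d)$. By invariance of domain, it cannot contain the image of one of the submanifolds above. \qed

\paragraph{Proof of Corollary~\ref{cor:chaos}.}
The time reversal is the system $q(x')p(x',x)/q(x)$. Its Koopman operator is the adjoint of $P$ in $L^2(q)$. Its slow matrix is therefore similar to $\Lambda^\top$, and hence to $\Lambda$.

For $f(x)=Ax$ on the torus and $e_k(x)=\exp(2\pi ik^\top x)$, we have
\[
    P^ne_k=\exp\Big(-2\pi^2\sigma^2\sum_{j<n}\|(A^\top)^jk\|^2\Big)\,e_{(A^\top)^nk}.
\]
If $A$ is hyperbolic and $k\ne0$, the lattice points $(A^\top)^jk$ are distinct. For every $R$, the sum is then at least $(n-N_R)R^2$, where $N_R$ is the number of lattice points of norm at most $R$. As $A^\top$ permutes the lattice, $P$ has spectral radius zero on functions with mean zero. Its slow matrix is the $1\times1$ matrix $(1)$, which is also the slow matrix of $\hat p\equiv1$. Both claims now follow from Theorem~\ref{thm:main}(b). \qed

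\section{Additional Related Work}\label{app:related}

\paragraph{Isomorphism theory.}
If arbitrary measurable shift-commuting maps are allowed, all the systems considered here are isomorphic to the Bernoulli shift of infinite entropy \citep{fo,ornstein}, and nothing is identifiable. For finite alphabets, restrictions on the coding length create further invariants \citep{parry}. Theorem~\ref{thm:main} gives a complete invariant for continuous states at each exponential rate. Its form resembles the theorem of \citet{hvn}, in which eigenvalues classify ergodic deterministic systems with discrete spectrum.

\paragraph{Resonances and realization.}
Eq.~\ref{eq:corr} is a resonance expansion in the sense of \citet{pollicott} and \citet{ruelle}. \citet{chekroun} estimate such resonances from partial observations. The passage from the expansion to a similarity is the uniqueness argument for minimal linear realizations \citep{hk}.

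\paragraph{Paths of positive matrices.}
The strategy of building an equivalence from small steps along an isospectral path is due to Kim and Roush. \citet{bkr} show that matrices on a path of positive, shift equivalent real matrices are strong shift equivalent over $\R_+$, and they construct paths when there is a single non-zero eigenvalue. Lemma~\ref{lem:matrix} constructs paths for any slow spectrum. It lets the eigenvalues below $\kappa$ move, so it does not settle their problem, in which all non-zero eigenvalues are fixed. Manipulating $I-zA$ by polynomial factors is also an idea from symbolic dynamics \citep{bw}.

\paragraph{Intertwinings.}
Couplings of Markov chains built from an exact relation $KP=\hat PK$ go back to \citet{df}, and \citet{bf} apply them through sequential updates. A sweep is a deterministic and invertible update of this kind, built from the transport maps of \citet{moser}. The memory terms in Eq.~\ref{eq:junction} let us require the relation only on the slow space.

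\end{document}
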